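\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}[theorem]{Sublemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\RP}{{\mathbb{RP}}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\one}{{\mathbf 1}_0}
\newcommand{\Nash}{\operatorname{Nash}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title[Homological Selection and Complexity]{Homological Selection and the Complexity of Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}


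\begin{abstract}
Fix a continuous semialgebraic cost function defined over $\Q$, not necessarily convex. We consider the problem of finding an exponentially accurate Nash equilibrium when any number of players with this cost interact with players whose best responses are unique. Under black-box reductions, the problem lies in PPA-$p$ if and only if the best response admits a homological selection over $\F_p$, in PPADS or PPP if and only if it admits one over $\Q$, and in PPAD if and only if it admits one over every field. In particular, the existence theorem of Basu, Basu and Mj has no efficient black-box reduction to the theorems of Brouwer or Borsuk--Ulam. We also give a cost function with continuous best response for which equilibria always exist, by complex $K$-theory, but cannot be found in the black-box model by polynomially many adaptive calls to PLS, PPP and all the classes PPA-$p$ together. The main tools are Alexander Duality and the simplicial Dold--Thom Theorem.
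\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

This paper is concerned with two questions.

\smallskip

Let $r$ be a cost function that need not be convex in the player's own strategy. When can the existence of Nash equilibria, in games with any number of such players, be reduced efficiently to Brouwer's Theorem, or to another of the classical counting principles?

\smallskip

Is there a cost function for which equilibria always exist, although no combination of these principles finds one?

\smallskip

For semialgebraic costs and black-box reductions, we answer the first question by a necessary and sufficient topological condition, and the second by an explicit example.

\subsection{Preliminaries}
Basu, Basu and Mj \cite{bbm} replaced the fixed point theorem in Nash's proof by an intersection argument. It applies when the graph of each best response carries a relative cycle of non-zero degree, which they call a \emph{homological selection}. They obtained such cycles for best responses that lift to a symmetric product. They also showed that continuity of the best responses alone, their hypothesis \textbf{(A1)}, guarantees neither a selection nor an equilibrium. With $\F_2$ coefficients, homological selection is the spanning property of \cite{sst,ssst}.

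One would like to know whether this method is really stronger than Brouwer's Theorem, and what lies beyond it. The classes of total search problems \cite{jpy,pap} give such comparisons a precise meaning. Brouwer's Theorem corresponds to PPAD, as do Nash equilibria of finite games \cite{dgp,cdt}, Kakutani's Theorem and concave games \cite{pvz}, and the Hairy Ball Theorem \cite{gh}. The Borsuk--Ulam Theorem corresponds to PPA $=$ PPA-$2$ \cite{abb}, and its analogues modulo $p$ to PPA-$p$ \cite{fhsz}. Equilibria of positive index correspond to PPADS \cite{kppy}.

Each of these results locates one existence theorem. Theorem \ref{main} treats all semialgebraic cost functions at once, and it includes a converse: an efficient black-box reduction to one of these principles, however it is constructed, forces a homological selection to exist.

The main new ingredient is Theorem \ref{conceal}. From the absence of a selection over $\F_p$ it produces an $\F_p$-valued measure on games with $N$ non-convex players, under which no set of fewer than $2^N$ queries detects an equilibrium. In proof complexity such a measure is called a design, and it gives a lower bound on Nullstellensatz degree. The use of designs against parity arguments is due to Beame, Cook, Edmonds, Impagliazzo and Pitassi \cite{bceip}; see also \cite{gksz,sep}. The closest precedent we know is the theorem of Beame and Riis \cite{br}, who obtain degree about $2^N$ over $\F_p$ for bijections between large sets whose sizes differ by $p^N$. The doubling of degree at each step already occurs there. Their construction is specific to matchings, while ours starts from an arbitrary null-homology. This is what allows it to reach the $K$-theoretic example of Section \ref{ctreg}. Other borrowed arguments are credited where they occur.

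\subsection{Nash Equilibria}\label{problem}
Distances are taken in the sup norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. For $m,n\ge1$ put
$$A=[-1,1]^n,\qquad B=[-1,1]^m,\qquad Q=[-2,2]^n.$$
We write $\clip$ for the coordinatewise retraction onto $[-2,2]$.

A \emph{cost function} is a continuous function $r:A\times B\to\R$ whose graph is semialgebraic and defined over $\Q$. Here $a\in A$ is the player's strategy and $b\in B$ records the influence of the other players. The function $r$ is fixed, and constants may depend on it. Its best response and the graph of the best response are
$$R(b)=\arg\min_{a\in A}r(a,b),\qquad \Gamma=\{(b,a):a\in R(b)\}.$$
The set $\Gamma$ is compact and semialgebraic. Let $\pi:\Gamma\to B$ be the projection and $\partial\Gamma=\pi^{-1}(\partial B)$.

Given $N\ge1$ and $M\ge0$, let $X=B^N\times[-2,2]^M$, with points $x=(b_1,\dots,b_N,t)$. A continuous map $g:X\times A^N\to X$ defines a game with $N+2$ players. Player $i\le N$ chooses $a_i\in A$ and pays $r(a_i,b_i)$. The last two choose $x,x'\in X$ and pay $|x-g(x',a)|^2$ and $|x'-x|^2$ respectively. The Nash equilibria are given by $x'=x$ and
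\begin{equation}\label{eq}
g(x,a)=x,\qquad a_i\in R(b_i)\quad(1\le i\le N).
\end{equation}
Any finite set of further players with unique continuous best responses can be absorbed into $g$.

\begin{defn}
An instance of $\Nash(r)$ consists of $N$, $M$, an accuracy $\epsilon=2^{-\ell}$ with $\ell\ge1$, and a table. The table assigns a point of the $\epsilon$-grid in $X$ to each point of the $\epsilon$-grid in $X\times A^N$. The map $g$ is its linear interpolation on the standard (Freudenthal) triangulation. The \emph{size} of the instance is $s=\ell+\dim(X\times A^N)$. A \emph{solution} is a point $(x,a)$ of the $2^{-3s}$-grid with
$$\|g(x,a)-x\|\le\epsilon,\qquad \dist((b_i,a_i),\Gamma)\le\epsilon\quad(1\le i\le N).$$
\end{defn}

The map $g$ is $2^{s+1}$-Lipschitz. So if all $(b_i,a_i)$ lie in $\Gamma$ and $\|g(x,a)-x\|\le3\epsilon/4$, rounding $(x,a)$ gives a solution.

\subsection{Search Classes}\label{classes}
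In the problems below, vertices are binary strings of a given length, with a root $0$, and the input is an exponentially long table. A \emph{flow} is an antisymmetric integer-valued function $F(u,v)$. It is given by adjacency lists of polynomial length, with weights in binary, and an edge counts only if its two ends list it consistently. Put $\partial F(u)=\sum_vF(u,v)$, so that $\sum_u\partial F(u)=0$. Let $\one$ be the indicator function of the root. The classes are defined by the following problems.

\begin{itemize}
\item PPAD: find $u$ with $\partial F(u)\ne\one(u)$.
\item PPADS: find $u$ with $\partial F(u)<\one(u)$.
\item PPA-$p$, for a prime $p$: find $u$ with $\partial F(u)\not\equiv\one(u)\pmod p$.
\item PPP: given $f:\{0,\dots,H\}\to\{1,\dots,H\}$, find $u\ne v$ with $f(u)=f(v)$.
\item PLS: given costs $c(u)$ and neighbors $\nu(u)$, find $u$ with $c(\nu(u))\ge c(u)$.
\end{itemize}

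To recover the usual forms of PPAD and PPADS, split each edge into unit edges, and at each vertex join the $j$th incoming edge to the $j$th outgoing one. For PPA-$p$, reduce the weights modulo $p$ to obtain the imbalance problem of \cite{hol}. Recall that PPAD $\subset$ PPADS $\subset$ PPP and PPAD $\subset$ PPA-$p$ \cite{pap,bceip}.

A \emph{query} reads one entry of the input table. A \emph{call} to one of the five problems specifies an instance of it, with vertex names and entries of polynomial length, each entry being computed by polynomially many queries. The call returns an arbitrary solution of that instance. An \emph{adaptive algorithm} makes polynomially many queries and calls, and must output a solution for every input and all valid replies. ``Polynomial'' means polynomial in $s$, and computation between queries is unrestricted. A problem lies in a class \emph{in the black-box model} if such an algorithm solves it with one call to the defining problem.

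\subsection{Hypotheses and Results}

\begin{defn}
A \emph{homological selection} of $R$ over a ring $\Bbbk$ is a class $z\in H_m(\Gamma,\partial\Gamma;\Bbbk)$ whose \emph{degree} $\pi_*z\in H_m(B,\partial B;\Bbbk)=\Bbbk$ is non-zero.
\end{defn}

For $\Bbbk=\Z$ this is the definition of \cite{bbm}, except that we do not require $R$ to be continuous. A selection exists over $\Z$ if and only if one exists over $\Q$. Over a field, existence depends only on the characteristic.

\begin{theorem}\label{main}
Let $r$ be a continuous semialgebraic cost function defined over $\Q$. The following hold in the black-box model.
\begin{enumerate}
\item $\Nash(r)$ lies in {\rm PPA-}$p$ if and only if $R$ admits a homological selection over $\F_p$.
\item $\Nash(r)$ lies in {\rm PPADS} if and only if it lies in {\rm PPP}, if and only if $R$ admits a homological selection over $\Q$.
\item $\Nash(r)$ lies in {\rm PPAD} if and only if $R$ admits a homological selection over every field.
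\item $\Nash(r)$ is solved by an adaptive algorithm with calls to {\rm PLS}, {\rm PPP} and the problems {\rm PPA-}$p$, for all primes $p$, if and only if $R$ admits a homological selection over some field.
\end{enumerate}
The conditions in {\rm(1)--(3)} remain necessary for adaptive algorithms with calls to the class in question. Sufficiency is given by polynomial-time reductions, and so also holds when the table is presented by a Boolean circuit.
\end{theorem}

\begin{theorem}\label{example}
There is such a cost function on $[-1,1]^9\times[-1,1]^4$ with the following properties.
\begin{enumerate}
\item $R$ is continuous in the Hausdorff metric.
\item $R$ admits no homological selection over any ring.
\item For all $N$, $M$ and every continuous $g$, the game has a Nash equilibrium.
\end{enumerate}
Hence $\Nash(r)$ is a total search problem which, in the black-box model, no adaptive algorithm with calls to {\rm PLS}, {\rm PPP} and the problems {\rm PPA-}$p$ can solve.
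\end{theorem}

\begin{rmk}
The lower bounds use a growing number $N$ of players and accuracy $2^{-O(N)}$. We make no claim about constant accuracy. An unconditional lower bound for a total problem presented by circuits would imply ${\rm P}\ne{\rm NP}$, which is why separations of this kind are proved in the black-box model \cite{bceip,sep}.
\end{rmk}

\subsection{Motivational Example: Square Roots}
Take $m=n=2$, identify $\R^2$ with $\mathbb C$, and let $r(a,b)=|2a^2-b|^2$. Then $R(b)=\{\pm\sqrt{b/2}\}$ lifts to the second symmetric product, so the existence theorem of \cite{bbm} applies to all our games. The graph $\Gamma$ is a disk and $\pi$ has degree $2$. By Theorem \ref{main}, the problem lies in PPADS and in PPA-$p$ for every odd $p$, but in the black-box model it lies in neither PPA nor PPAD. Thus the theorem of \cite{bbm} goes beyond those of Brouwer and Borsuk--Ulam already for two-valued best responses.

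In this example, path following starts from $2^N$ known sources. By \cite{gh}, polynomially many known sources would not lead outside PPAD.

\section{Homological Selection}\label{hom}

In this section we turn the absence of a selection into a measure on games that conceals their equilibria. Put $Y=B\times Q$ and $U=Y\setminus\Gamma$. For $t\in Q^N$ we write $t_i\in Q$ for its $N$ blocks and $t^c$ for its $nN$ real coordinates.

\begin{defn}
A \emph{test map} is a continuous map $h=(h_1,\dots,h_N):Q^N\to Y^N$ whose components $\beta:Q^N\to B^N$ and $\alpha:Q^N\to Q^N$ satisfy
\begin{equation}\label{face}
\alpha^c(t)=t^c\quad\text{whenever }t^c=\pm2.
\end{equation}
For $y\in Y^N$ let $\gap(y)=\dist(y,\Gamma^N)$. A \emph{$\delta$-hit} of $h$ is a point $t$ with $\gap(h(t))<\delta$.
\end{defn}

Note that $\gap(y)\ge1$ if some $Q$-coordinate of $y$ equals $\pm2$.

\begin{lemma}\label{game}
Let $\Lambda\ge2$ and $0<\delta\le1$. There is $\ell=O(\log(\Lambda/\delta))$ such that every $\Lambda$-Lipschitz test map $h$ defines an instance of $\Nash(r)$ with parameters $N$, $M=nN$, $\ell$ and the following properties. Each table entry is computed from one value of $h$, and the component $t$ of every solution is a $\delta$-hit.
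\end{lemma}

\begin{proof}
Let the table be the rounding of
$$\tilde g(b,t,a)=\bigl(\beta(t),\ \clip(t+a-\alpha(t))\bigr).$$
This map is $(\Lambda+2)$-Lipschitz, so a solution satisfies $\|\tilde g(b,t,a)-(b,t)\|\le\gamma$, where $\gamma=(\Lambda+4)\epsilon$. Choose $\ell$ so that $\Lambda\gamma<1$ and $\gamma+\epsilon<\delta$.

Suppose that $t^c+a^c-\alpha^c(t)>2$ at a solution. Then $t^c\ge2-\gamma$, and \eqref{face} gives $\alpha^c(t)\ge2-\Lambda\gamma>1$. This is impossible, as $t^c+a^c\le3$. The other sign is excluded in the same way. So no coordinate is clipped, and $h(t)$ is within $\gamma$ of $(b,a)$. Hence $\gap(h(t))\le\gamma+\epsilon<\delta$.
\end{proof}

Let $\iota:\partial Q\to U$ be the sphere $\iota(t)=(0,t)$.

\begin{lemma}\label{dual}
If $R$ admits no homological selection over a field $\F$, then $\iota$ is zero on $\tilde H_{n-1}(-;\F)$.
\end{lemma}

\begin{proof}
Let $W=\operatorname{int}B\times\R^n$. Consider its closed subsets $E=\Gamma\setminus\partial\Gamma$ and $E'=\operatorname{int}B\times A$. The restriction $H^m_c(E')\to H^m_c(E)$ is the map $\pi^*:H^m(B,\partial B)\to H^m(\Gamma,\partial\Gamma)$. It is dual to $\pi_*$, and so vanishes. By Alexander Duality, $H_n(W,W\setminus E')\to H_n(W,W\setminus E)$ vanishes. Thus the disk $\{0\}\times Q$ is zero in the second group, and its boundary is zero in $\tilde H_{n-1}(W\setminus E)$. Finally, $\clip$ maps $W\setminus E$ to $U$ and fixes this boundary.
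\end{proof}

Let $\Pi$ be the set of primes $p$ for which $R$ admits no selection over $\F_p$. Every compact subset of $U$ lies in a finite linear simplicial complex $L\subset U$ that has $\iota(\partial Q)$ as a subcomplex. We choose a single $L$ in which $\iota$ is null-homologous modulo every $p\in\Pi$. If $\Pi$ is finite this is immediate from Lemma \ref{dual}. If $\Pi$ is infinite there is no selection over $\Z$, since one of degree $d$ survives modulo every $p\nmid d$. Then Lemma \ref{dual} shows that a non-zero multiple of $\iota$ bounds an integral chain, and this chain serves all but finitely many primes.

Triangulate $Q$ by coning the triangulation of $\partial Q$ from the origin, and call the result $T$. Fix $p\in\Pi$. A \emph{law} on a finite set is an $\F_p$-valued measure of total mass $1$.

\begin{lemma}\label{dold}
For each simplex $\sigma$ of $T$ there is a law $\mu_\sigma$ on the maps from the vertices of $\sigma$ to the vertices of $L$, such that
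\begin{enumerate}
\item $\mu_\sigma$ is supported on maps whose image spans a simplex of $L$;
\item the marginal of $\mu_\sigma$ on a face $\sigma'$ is $\mu_{\sigma'}$;
\item if $\sigma\subset\partial Q$, then $\mu_\sigma$ is the point mass at $\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the simplicial set whose $k$-simplices are the $(k+1)$-tuples of vertices lying in a simplex of $L$. Let $\mathcal P\subset\F_p[\mathcal S]$ consist of the elements of mass $1$. It is a translate of the simplicial vector space of elements of mass $0$, and so is a Kan complex. By the simplicial form of the Dold--Thom Theorem \cite{may}, its homotopy groups are $\tilde H_*(L;\F_p)$, and $\mathcal S\to\mathcal P$ induces the Hurewicz map. Order the vertices of $T$. By the choice of $L$, the composite $\partial T\to\mathcal S\to\mathcal P$ is null-homotopic, so it extends to a simplicial map on $T$. Let $\mu_\sigma$ be the image of $\sigma$.
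\end{proof}

For $t\in Q$ let $\kappa(t)$ be a vertex of $T$ with the largest barycentric coordinate at $t$. That coordinate is at least $1/(n+1)$. By uniform continuity there is a negative power $\lambda_*$ of $2$ such that
\begin{equation}\label{carrier}
\|t-t'\|\le4\lambda_*\ \Longrightarrow\ \kappa(t')\text{ is a vertex of the smallest simplex containing }t.
\end{equation}

The next Lemma gives a random map that can be seen to leave $L$ only by two queries at a prescribed scale.

\begin{lemma}\label{field}
Let $1\le i\le N$, and let $\lambda\le\lambda_*$ be a power of $2$. There is a law on a finite set of $(4nN/\lambda)$-Lipschitz maps $f:Q^N\to Y$, each satisfying \eqref{face} for the coordinates of the $i$th block, with the following property. Let $Z\subset Q^N$ be finite, and suppose that the event $\{f|_Z=y\}$ has non-zero measure. Then for each $t\in Z$ with $y(t)\notin L$ there is $t'\in Z$ with
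$$\lambda<\|t-t'\|\le7\lambda.$$
\end{lemma}

\begin{proof}
Let $V$ be the $\lambda$-grid in $Q^N$. For $v\in V$ let $\Omega_v$ be $\{\iota(\kappa(v_i))\}$ if $v_i\in\partial Q$, and the vertex set of $L$ otherwise. Each element of $\Omega=\prod_v\Omega_v$ defines a map $f$ by interpolation on the Freudenthal triangulation. This map has the stated Lipschitz constant. It satisfies \eqref{face} in the $i$th block because $\kappa$ preserves the facets of $Q$.

Call $S\subset V$ \emph{small} if $\diam S\le4\lambda$. By \eqref{carrier}, the vertices $\kappa(v_i)$, $v\in S$, then span a simplex $\sigma$ of $T$, and $\sigma\subset\partial Q$ if some $v_i$ lies in $\partial Q$. Composition with $v\mapsto\kappa(v_i)$ therefore turns $\mu_\sigma$ into a law $\mu_S$ on $\prod_{v\in S}\Omega_v$. These laws are compatible under taking marginals. By Sublemma \ref{indep} below, they are the marginals of a law on $\Omega$ under which subsets of $V$ at distance greater than $4\lambda$ are independent.

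Suppose that $y(t)\notin L$ and that no $t'$ as stated exists. Let $S$ be the small set of grid points within $2\lambda$ of $t$. The values of $f$ within $\lambda$ of $t$ depend only on $S$. Its values on the rest of $Z$ depend only on grid points at distance greater than $6\lambda$ from $t$, and hence greater than $4\lambda$ from $S$. The measure of $\{f|_Z=y\}$ is thus a product of two factors. The first is zero, because $f(t)\in L$ throughout the support of $\mu_S$.
\end{proof}

The construction that remains is in the spirit of Shearer's measure for the local lemma \cite{shearer}.

\begin{sublemma}\label{indep}
A compatible family of laws $\mu_S$ on the small sets extends to a law on $\Omega$ under which sets at distance greater than $4\lambda$ are independent.
\end{sublemma}

\begin{proof}
Write the space of functions $\Omega_v\to\F_p$ as $\F_p\cdot1\oplus W_v$. The space of functions on $\Omega$ is then $\bigoplus_{S\subset V}W_S$, where $W_S=\bigotimes_{v\in S}W_v$. We define the integral on each summand. Join two grid points if their distance is at most $4\lambda$, and write $W_S=\bigotimes_CW_C$ over the connected components $C$ of $S$. On $W_C$ integrate against $\mu_C$ if $C$ is small, and use the zero functional otherwise. On $W_S$ take the tensor product of these functionals.

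The constant $1$ has integral $1$. Non-empty subsets of a small set are small and connected, so compatibility gives the required marginals. If two sets are at distance greater than $4\lambda$, the components of their union are their own components. This gives independence.
\end{proof}

We now use one such random map for each player, at rapidly increasing scales. Each map is visible only at points where all the preceding ones have left $L$.

\begin{theorem}\label{conceal} {\bf Concealment Theorem:}
There is $\delta\in(0,1]$ such that the following holds for all large $N$ and all $p\in\Pi$. There is a law on a finite set of $2^{5N}$-Lipschitz test maps $h$ under which the event $\{h|_Z=y\}$ has measure zero whenever $\#Z<2^N$ and $\gap(y(t))<\delta$ for some $t\in Z$.
\end{theorem}

\begin{proof}
Let $f_1,\dots,f_N$ be independent, with $f_i$ given by Lemma \ref{field} for the block $i$ and the scale $\lambda_i=16^{i-N}\lambda_*$. Put $\delta=\frac12\min(1,\dist(L,\Gamma))$ and $\chi(y)=\min(1,\dist(y,L)/\delta)$. Thus $\chi=0$ on $L$, and $\chi=1$ within $\delta$ of $\Gamma$. Define $\rho_1=1$ and
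$$\rho_i(t)=\min_{l<i}\chi(f_l(t)),\qquad h_i(t)=\rho_i(t)f_i(t)+(1-\rho_i(t))\,(0,t_i).$$
Then $h$ is a test map with Lipschitz constant $O(N16^N)$. This is at most $2^{5N}$ for large $N$, and no constant here depends on $p$.

Given $Z$, put $Z_0=Z$ and $Z_i=\{t\in Z_{i-1}:f_i(t)\notin L\}$. The restrictions $f_i|_{Z_{i-1}}$ determine $h|_Z$, since $\rho_i=0$ on $Z\setminus Z_{i-1}$. So $\{h|_Z=y\}$ is a disjoint union of events
$$\bigcap_{i=1}^N\{f_i|_{Z_{i-1}}=y_i\},$$
on each of which the sets $Z_i$ are fixed. Suppose that one of these has non-zero measure. By independence, so does each of its $N$ factors.

At a $\delta$-hit $t$ we find successively that $\rho_i(t)=1$, $f_i(t)=h_i(t)$ and $\chi(f_i(t))=1$. Hence $Z_N\ne\emptyset$.

Put $d_0=0$ and $d_i=7\lambda_i+d_{i-1}$. Then $2d_{i-1}\le\lambda_i$ by induction. We claim that every $t\in Z_i$ has at least $2^i$ points of $Z$ within distance $d_i$. This is clear for $i=0$. For $i\ge1$, Lemma \ref{field} gives $t'\in Z_{i-1}$ with $\lambda_i<\|t-t'\|\le7\lambda_i$. The balls of radius $d_{i-1}$ about $t$ and $t'$ are disjoint, and each contains at least $2^{i-1}$ points of $Z$. This proves the claim. Taking $i=N$ gives $\#Z\ge2^N$.
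\end{proof}

\section{Finding Nash Equilibria}\label{upper}

In this section we prove sufficiency in Theorem \ref{main}. The first step is the piecewise linear homotopy method \cite{es}, carried out on a product of cycles.

\begin{prop}\label{flow}
Let $q$ be zero or a prime, and suppose that $R$ admits a homological selection of degree $d$ over $\Z/q$. From an instance of $\Nash(r)$ one can construct a flow $F$, with adjacency lists computable in polynomial time, such that every vertex $u$ with
$$\partial F(u)\not\equiv d^N\one(u)\pmod q$$
yields a solution in polynomial time.
\end{prop}

We call these vertices \emph{exceptional}.

\begin{proof}
Choose a semialgebraic triangulation $\psi:|K|\to\Gamma$, defined over the real algebraic numbers, in which the preimages of the facets of $B$ are subcomplexes \cite[Chapter 9]{bcr}. The map $\psi$ is H\"older continuous by the {\L}ojasiewicz inequality \cite[Chapter 2]{bcr}. Since it is given by a fixed formula, it can be evaluated by bisection in time polynomial in the number of digits. Represent the selection by an integral simplicial chain $z$.

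After subdividing $K$, choose a simplexwise affine map $\varphi:|K|\to\R^m$ with rational values at the vertices, within $1/2$ of $\pi\psi$, and with no zero on the $(m-1)$-skeleton. It has finitely many zeros $y_1,\dots,y_J$ on the $m$-skeleton $K^{(m)}$, all non-degenerate. Let $w_j$ be the coefficient of $z$ at $y_j$ times the local degree of $\varphi$ there. Then $\sum w_j\equiv d\pmod q$, and we take $d$ to be the integer $\sum w_j$.

Put $k=\dim X$ and $\Sigma=|K^{(m)}|^N\times[-2,2]^M$. Through $\psi$, a point of $\Sigma$ determines a pair $(x,a)$ with all $(b_i,a_i)\in\Gamma$. Order the vertices of $K$, and use the order to identify each $m$-simplex with $\{0\le u_1\le\dots\le u_m\le1\}$. Give each cell of $\Sigma\times[0,1]$ the Freudenthal triangulation, with mesh $1$ in the last direction and a common dyadic mesh in the others. These triangulations agree on common faces. A mesh $2^{-O(s)}$ ensures that
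$$\Psi=x-(1-\epsilon/4)\,g(x,a)$$
varies by at most $\epsilon/8$ on each simplex of $\Sigma$.

Define a simplexwise affine map $\Phi:\Sigma\times[0,1]\to\R^k$ as follows. At level $0$ it is $\varphi\times\dots\times\varphi\times\mathrm{id}$. At each vertex of level $1$ it is a rational approximation of $\Psi$ within $\epsilon/8$. For an oriented $k$-simplex $\sigma$, let $\omega(\sigma)\in\{0,\pm1\}$ be the degree of $\Phi|_\sigma$ over $(\tau,\tau^2,\dots,\tau^k)$ for all sufficiently small $\tau>0$. This is computed by solving a linear system, and $\omega$ is a cocycle.

Let $C$ be the simplicial chain $\pm z^{\times N}\times[-2,2]^M\times[0,1]$. From each $(k+1)$-simplex $\Delta$ to each of its facets $\sigma$, send the flow $C(\Delta)[\Delta:\sigma]\,\omega(\sigma)$. Every simplex has polynomially many neighbors. The net outflow at $\Delta$ is zero, and the net inflow at $\sigma$ is $(\partial C)(\sigma)\,\omega(\sigma)$. Modulo $q$, the chain $\partial C$ is supported on simplices of three kinds.

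a) The simplex $\sigma$ lies over a facet of $X$. The corresponding coordinate of $\Phi$ then has the same strict sign at all vertices of $\sigma$, so $\omega(\sigma)=0$.

b) The simplex $\sigma$ lies at level $1$. If $\omega(\sigma)\ne0$ then $0\in\Phi(\sigma)$, so $\|\Psi\|\le\epsilon/4$ at each vertex of $\sigma$. Hence $\|g(x,a)-x\|\le3\epsilon/4$ there, and rounding gives a solution.

c) The simplex $\sigma$ lies at level $0$. There is exactly one such simplex with $\omega\ne0$ for each zero $(y_{j_1},\dots,y_{j_N},0)$, and it can be computed from $(j_1,\dots,j_N)$. With the appropriate sign for $C$, its net outflow is $w_{j_1}\cdots w_{j_N}$.

We feed the simplices in c) from a tree. Its vertices are the words $(j_1,\dots,j_i)$ with $0\le i\le N$, and its leaves are identified with these simplices. The edge into $(j_1,\dots,j_i)$ carries $w_{j_1}\cdots w_{j_i}d^{N-i}$. The empty word is the root, and it has net outflow $d^N$. All other vertices of the tree are balanced. So only the simplices in b) can be exceptional.
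\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
A selection over $\F_p$ can be scaled to have degree $1$, which gives (1). A selection over $\Z$ can be taken to have degree $d\ge1$. Every vertex with $\partial F(u)<\one(u)$ is then exceptional, which gives (2). Together these give (4).

The hypothesis of (3) need not provide an integral selection of degree $1$, so we combine several flows. Let $F_0$ come from an integral selection of degree $d$, and assume $d>1$. Write $d^N=p_1\cdots p_J$ as a product of primes, where now $J=O(N)$. Let $F_j$ come from a selection of degree $1$ over $\F_{p_j}$, and put $e_j=\one-\partial F_j$. On the product of the vertex sets of $F_1,\dots,F_J$ define
$$F'=\sum_{j=1}^J e_1\otimes\dots\otimes e_{j-1}\otimes F_j\otimes\one\otimes\dots\otimes\one .$$
Here the $j$th term moves the $j$th entry along $F_j$, with a weight given by the other entries. The boundary telescopes to $\partial F'=\one-e$, where $e=e_1\otimes\dots\otimes e_J$. At a tuple with no exceptional entry, $e$ is divisible by $d^N$. Therefore the flow
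$$F=F'\otimes\one+\lfloor e/d^N\rfloor\otimes F_0$$
satisfies $\partial F=\one$ at every tuple with no exceptional entry. This is a polynomial-time reduction to PPAD.
\end{proof}

\section{Necessity of Homological Selection}\label{lower}

We first show how to answer one call without revealing an equilibrium, and then how to answer many calls in succession.

We begin with a normalization. Replace $r$ by $r(a,b)+|a'|^2$, where $a'\in[-1,1]^{n+3}$ is an additional part of the player's strategy. The pair $(\Gamma,\partial\Gamma)$ and its projection do not change. The new search problem reduces to the old one by setting $a'=0$, so it suffices to prove lower bounds for the new one.

The new graph lies in a linear subspace of codimension $n+3$. By general position the new $U$ is $(n+1)$-connected, while the new sphere $\partial Q$ has dimension $2n+2$. In this range the rational Hurewicz map is an isomorphism \cite{kk}. Keeping the old letters for the new objects, we obtain from Lemma \ref{dual}:
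\begin{equation}\label{torsion}
\text{if $R$ admits no selection over $\Q$, then $\iota$ has finite order in $\pi_{n-1}(U)$.}
\end{equation}

\subsection{One Call}
Let $\TT_N$ be the set of $2^{5N}$-Lipschitz test maps. A \emph{call of depth $D$} on $\TT_N$ assigns to each $h$ an instance of one of the problems of Section \ref{classes}, on a fixed vertex set. Each relevant quantity $\partial F(u)$, $f(u)$, $c(u)$ or $\nu(u)$ must be computed by a decision tree that evaluates $h$ at no more than $D$ points. A solution is verified by at most three of these trees. Its \emph{certificate} is the set of points that they evaluate.

\begin{defn}
A collection of problems is \emph{evaded} if there is $\delta\in(0,1]$ with the following property for all large $N$. For every call of depth at most $2^{N/3}$ to a member of the collection, there are $h\in\TT_N$ and a solution of the resulting instance whose certificate contains no $\delta$-hit.
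\end{defn}

The union of two evaded collections is evaded.

\begin{prop}\label{evadep}
The collection of problems {\rm PPA-}$p$ with $p\in\Pi$ is evaded.
\end{prop}

\begin{proof}
Take $\delta$ and the law of Theorem \ref{conceal}. Suppose that every certificate of a solution contains a $\delta$-hit. Then for each $u$, the function $h\mapsto\one(u)-\partial F(u)\in\F_p$ is a linear combination of indicators of events $\{h|_Z=y\}$ with $\#Z<2^N$ and with a $\delta$-hit in $Z$. Its integral is therefore zero. But the sum of these functions over $u$ is the constant $1$.
\end{proof}

For PPP and PLS we embed a counting principle in the plane, as is done for Brouwer's Theorem in \cite{cd}. We then apply the arguments of \cite{bceip} and \cite{morioka} respectively.

\begin{prop}\label{evadeq}
If $R$ admits no homological selection over $\Q$, then {\rm PPP} and {\rm PLS} are evaded.
\end{prop}

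\begin{proof}
By \eqref{torsion} some integer $q\ge2$ annihilates $\iota$. Choose $K\equiv1\pmod q$ with $2^N\le K<2^N+q$. Consider any assignment to each $u\in\{1,\dots,K\}$ of a $q$-element subset $E_u\subset\{1,\dots,K\}$ containing $u$. We associate a test map to it.

\smallskip
\noindent\emph{Step 1: A planar flow modulo $q$.}
Divide $[-1,1]^2$ into equal rectangles $(u,v)$, in rows $1\le u\le K$ and columns $0\le v\le K$. Assign the following residues to their sides, where row $0$ stands for the outside.
\begin{itemize}
\item Downwards from $(u,0)$: $1-u$.
\item Downwards from $(u,v)$ with $v\ge1$: $\#(E_u'\cap[1,u])$, where $E_u'=E_v$ if $v=\min E_v$ and $E_u'=\emptyset$ otherwise.
\item Rightwards from $(u,v)$: $1$ if $v<\min E_u$, and $0$ otherwise.
\end{itemize}
The left boundary carries $0$. Thus one unit enters at the top of column $0$, and all other boundary sides carry the residue $0$. The rectangles of column $0$ are balanced. For $v\ge1$, the rectangle $(u,v)$ is balanced exactly when the statements ``$v=\min E_u$'' and ``$v=\min E_v$ and $u\in E_v$'' are both true or both false. In particular it is balanced whenever $E_u$ and $E_v$ are equal or disjoint.

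\smallskip
\noindent\emph{Step 2: The test map.}
Write $Q=P\times P'$ with $P=[-2,2]^2$, and lift the residues to $\{0,\dots,q-1\}$. Define a map $\theta$ from the sides of the rectangles to the circle $\partial P$. It sends all corners to a base point, and each side to a loop of constant speed that winds as many times as the flow across it. We orient the loops so that the winding number around a rectangle is its net inflow. The winding number around $[-1,1]^2$ is then $1$. By interpolating lifts linearly, extend $\theta$ to an $O(K)$-Lipschitz map from the annulus $P\setminus(-1,1)^2$ to $\partial P$ that is the identity on $\partial P$. Extend it over each rectangle by coning to the origin.

Consider the map $(w,w')\mapsto(0,\theta(w),w')$ from $P\times P'$ to $Y$. If $\square$ is a balanced rectangle, it sends $\partial(\square\times P')$ to $\iota(\partial Q)$ with degree divisible by $q$. We can therefore redefine it inside $\square\times P'$ to be a Lipschitz map into $U$. Up to rescaling there are at most $q^4$ boundary maps, and we fix one extension for each. The images of these extensions stay at some distance $\delta\in(0,1]$ from $\Gamma$, independent of $K$.

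Call the resulting map $h'$, and put $h_1(t)=h'(t_1)$ and $h_i(t)=(0,t_i)$ for $i\ge2$. This is an $O(K)$-Lipschitz test map, so it lies in $\TT_N$ for large $N$. Its value at a point over $(u,v)$ is found by reading $E_u$ and, if $v\ge1$, $E_v$. All its $\delta$-hits lie over unbalanced rectangles.

\smallskip
\noindent\emph{Step 3: Packings.}
A \emph{packing} is a set of disjoint $q$-element subsets, called blocks. It specifies $E_u$ for the elements $u$ that it covers. Two packings are \emph{compatible} if their union is a packing. It suffices to find a packing which answers every question asked in verifying some solution. Indeed, after the remaining $E_u$ are chosen arbitrarily, that certificate contains no $\delta$-hit.

Each decision tree now reads at most $D=2\lfloor2^{N/3}\rfloor$ of the sets $E_u$. Run it by choosing, for each uncovered $u$ that it reads, a uniformly random block containing $u$ among the uncovered elements. Call the packings that arise its \emph{leaves}. Distinct leaves are incompatible, and a leaf $\xi$ has probability
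$$w_K(\xi)=\prod_{0\le i<\#\xi}\binom{K-iq-1}{q-1}^{-1}.$$

For PPP, the leaves of the trees for $f(0),\dots,f(H)$ have total weight $H+1$. So the leaves giving some one value have total weight greater than $1$. By Sublemma \ref{packing} two of them are compatible. They belong to different trees, and their union certifies a collision.

For PLS, choose a vertex $u$ and a leaf of the tree for $c(u)$ whose value is least among all such choices. Extend this packing until it determines $\nu(u)$ and $c(\nu(u))$. The extension contains a leaf of the tree for $c(\nu(u))$, so $c(\nu(u))\ge c(u)$.
\end{proof}

\begin{sublemma}\label{packing}
If $K\ge q^2D(D+1)$, then a family of pairwise incompatible packings, each with at most $D$ blocks, has total weight at most $1$.
\end{sublemma}

\begin{proof}
We use induction on $D$. The claim is clear if the family has at most one member, which covers $D=0$. Otherwise fix a member, and let $\zeta$ run over the leaves of the tree that reads all the elements covered by that member. Each $\zeta$ covers at most $q^2D$ elements. Running this tree with a packing $\xi$ already in place gives
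$$w_K(\xi)=\sum_{\zeta}w_K(\xi\cup\zeta)=\sum_\zeta w_K(\zeta)\,w_{K-q\#\zeta}(\xi\setminus\zeta),$$
where the sums are over the $\zeta$ compatible with $\xi$.

Every member $\xi$ has a block meeting the fixed member, and this block belongs to every $\zeta$ compatible with $\xi$. So for fixed $\zeta$, the packings $\xi\setminus\zeta$ that occur have at most $D-1$ blocks. They are still pairwise incompatible. Sum over $\xi$, and use the inductive hypothesis and $\sum_\zeta w_K(\zeta)=1$.
\end{proof}

\subsection{Many Calls}
Lower bounds for one call do not in general extend to many. For instance, PPP is not closed under adaptive black-box reductions \cite{fgpr}. Earlier separations under adaptive reductions appear in \cite{bceip,bj}. Our problem has a useful geometric feature: after each call we can freeze the game near the points already seen, and move all its equilibria elsewhere.

\begin{prop}\label{adaptive}
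No adaptive algorithm with calls to an evaded collection solves $\Nash(r)$.
\end{prop}

\begin{proof}
Let $\delta$ be the constant of the collection, let $N$ be large, and put $\eta=2^{-7N}$. Apply Lemma \ref{game} with $\Lambda=16/\eta$ and with $\delta/2$ in place of $\delta$. The instances have size $O(N)$. An algorithm for $\Nash(r)$ would thus find a $\delta/2$-hit of every $\Lambda$-Lipschitz test map, in at most $S$ steps and with calls of depth at most $S$, where $S$ is polynomial in $N$. We regard its output as a final query.

\smallskip
\noindent\emph{Step 1: Planted maps.}
Divide $[-1,1]^{nN}$ into cubical \emph{cells} of side $2^{2-N}$. For $h\in\TT_N$ and a cell with center $\tau$, define the \emph{planted map}
$$h^\tau(t)=(1-\theta(t))\,h(w(t))+\theta(t)\,(0,w(t)),$$
where $w(t)=\clip(2^{N+1}(t-\tau))$ and $\theta(t)=\min(1,\max(0,2^N\|t-\tau\|-1))$. This is a $2^{6N+2}$-Lipschitz test map, and outside the cell it does not depend on $h$. Where $\theta>0$ the point $w(t)$ lies in $\partial Q^N$, so $\gap(h^\tau(t))\ge1$. If $\pm t^c\ge1$, the coordinate $\alpha^c$ of $h^\tau(t)$ is $\pm2$.

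We also need the following observation. Any two points of $Y^N$ with gap at least $\delta$ are joined by a path of length at most $16$ along which the gap stays at least $\delta$. To see this, fix $y_*\in\iota(\partial Q)$. Keep a block at distance at least $\delta$ from $\Gamma$ fixed, and move the other blocks straight to $y_*$. Then move that block straight to $y_*$. Since $N\ge2$, this joins each of the two points to $(y_*,\dots,y_*)$ as required.

\smallskip
\noindent\emph{Step 2: The invariant.}
After each step we keep a $\Lambda$-Lipschitz test map $H$, a planted map $G$, and a family of closed axis-parallel boxes in $Q^N$, possibly degenerate, called \emph{islands}. They satisfy:
\begin{itemize}
\item[(i)] The islands are more than $6\eta$ apart, and $H=G$ outside them.
\item[(ii)] On the islands $\gap\circ H\ge\delta/2$. Each island $I$ contains a point $t_I$ with $\gap(G(t_I))\ge\delta$.
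\item[(iii)] All replies so far are valid for $H$, and all queried points and certificates lie in the islands.
\item[(iv)] After $j$ steps there are at most $3Sj$ islands, and $\sum_I(\diam I+6\eta)\le18S^2j\eta$.
\end{itemize}
Initially $H=G$ is any planted map and there are no islands. Let $I^+$ be the closed $3\eta$-neighborhood of $I$ in $Q^N$. The boxes $I^+$ are disjoint and have diameter at most $18S^3\eta$. For large $N$, a planted map varies by at most $\delta/2$ on any set of this diameter.

\smallskip
\noindent\emph{Step 3: Moving the equilibria.}
Choose a cell, with center $\tau$, that misses every $I^+$. If the next step is a query, let it miss the queried point as well. This is possible because the first coordinate divides the cells into $2^{N-1}$ slabs, and each box meets at most two of them.

For $h\in\TT_N$ define $H_h$ to be $H$ on the islands and $h^\tau$ outside the boxes $I^+$. On $I^+\setminus I$ we interpolate, using $\rho=\dist(t,I)/\eta\in(0,3]$.

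If $I^+$ meets $\partial Q^N$, use $(1-\rho/3)G+(\rho/3)h^\tau$. This preserves \eqref{face}. Both maps have some coordinate $\alpha^c$ equal to the same value $\pm2$ throughout $I^+$, so the gap is at least $1$.

Otherwise take a path $\gamma:[0,1]\to Y^N$ of constant speed from $G(t_I)$ to $h^\tau(t_I)$ as in Step 1, and put
$$H_h(t)=\begin{cases}(1-\rho)\,G(t)+\rho\,G(t_I),&0<\rho\le1,\\ \gamma(\rho-1),&1\le\rho\le2,\\ (3-\rho)\,h^\tau(t_I)+(\rho-2)\,h^\tau(t),&2\le\rho\le3.\end{cases}$$
Here the gap is at least $\delta/2$.

The map $H_h$ is continuous and is $\Lambda$-Lipschitz on each of finitely many polyhedral pieces, so it is a $\Lambda$-Lipschitz test map. Outside the chosen cell it does not depend on $h$, and each of its values is computed from at most one value of $h$.

\smallskip
\noindent\emph{Step 4: The reply.}
If the next step is a call, then through $h\mapsto H_h$ it is a call on $\TT_N$ of depth at most $S\le2^{N/3}$. Choose $h$ and a solution whose certificate contains no $\delta$-hit of $h$, and return this solution. If the step is a query, choose any $h$ and answer according to $H_h$. In either case the reply rests on the values of $H_h$ at no more than $3S$ points $t$, and all of them satisfy $\gap(h^\tau(t))\ge\delta$.

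Replace $H$ by $H_h$ and $G$ by $h^\tau$. To form the new islands, start with these points and the boxes $I^+$. Whenever two boxes are within $6\eta$ of each other, replace them by the smallest box containing both. Merging does not increase $\sum(\diam I+6\eta)$, so (iv) holds. Conditions (i) and (iii) are clear. Each new island contains a point where $\gap\circ h^\tau\ge\delta$, and so $\gap\circ h^\tau\ge\delta/2$ on all of it. The new $H$ differs from $h^\tau$ only on the old boxes $I^+$, where its gap is at least $\delta/2$. This proves (ii).

At the end, the whole run is valid for a single $\Lambda$-Lipschitz test map $H$. The output lies in an island, so by (ii) it is not a $\delta/2$-hit. This is a contradiction.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Propositions \ref{evadep} and \ref{adaptive} give (1). Propositions \ref{evadeq} and \ref{adaptive} give (2), since PPADS $\subset$ PPP. Part (3) follows because PPAD is contained in PPADS and in every PPA-$p$. If $R$ admits no selection over any field, then PLS, PPP and all the problems PPA-$p$ together form an evaded collection. This gives (4).
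\end{proof}

\section{A Counterexample}\label{ctreg}

In this section we prove Theorem \ref{example}. It shows that homological selection, although necessary for the reductions above, is not necessary for equilibria to exist. The underlying map is classical. It is a low-dimensional piece of the Kahn--Priddy map \cite{kp}, and the use of $K$-theory to detect maps out of Moore spaces goes back to Adams \cite{adams}.

\subsection{The Cost Function}
The rotations of $\R^3$ through the angle $\pi$, or half-turns, are symmetric matrices and form a copy of $\RP^2$ in $SO(3)$. Let
$$C=\{(\mu O,v):\ O\in\RP^2,\ \mu\ge0,\ v\in\R^3,\ \mu^2+|v|^2\le1\}\subset[-1,1]^6\times[-1,1]^3=A.$$
This is the cone on the join $\RP^2*S^2$. Define a map from $C$ to the unit ball of $\R\times\R^3$ by
$$f(\mu O,v)=(\mu^2-|v|^2,\ 2\mu Ov).$$
We have $|f|=\mu^2+|v|^2$, so the preimage of $S^3$ is $\RP^2*S^2$. Identify the ball radially with $B=[-1,1]^4$, and put
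$$\Gamma=\{(f(a),a):a\in C\},\qquad r(a,b)=\dist((b,a),\Gamma).$$

A point $(y_0,y)$ of the ball determines $\mu$ and $|v|$ continuously. Its fiber is
$$\{(\mu O,\ |v|\,O\hat y):O\in\RP^2\},$$
where $\hat y=y/|y|$ if $y\ne0$. If $y=0$, the formula is valid for every unit vector $\hat y$, because then $\mu|v|=0$ and half-turns carry $\hat y$ to every unit vector. So the fibers are non-empty and vary continuously. They are the best responses of $r$, and this proves (1).

The space $W=\Gamma/\partial\Gamma$ is the suspension of $\RP^2*S^2$. Hence
$$W\simeq\Sigma^4\RP^2=S^5\cup_2e^6.$$
Its fourth homology vanishes with any coefficients, which proves (2).

\subsection{A Class in $K$-Theory}
The projection induces a map $W\to B/\partial B=S^4$. Let $\xi\in\tilde K^0(W)$ be the pullback of a generator of the complex $K$-group $\tilde K^0(S^4)$.

\begin{lemma}\label{power}
The external power $\xi^{\times N}\in\tilde K^0(W^{\wedge N})$ is non-zero for every $N\ge1$.
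\end{lemma}

\begin{proof}
The map $f:\RP^2*S^2\to S^3$ is the Hopf construction on the action $\RP^2\times S^2\to S^2$. The loop $\RP^1$ generates $\pi_1SO(3)$. So the restriction of $f$ to $\RP^1*S^2=S^4$ is the image of this generator under the $J$-homomorphism, which is the suspended Hopf map.

Let $S^4\cup e^6\cup e^7$ be the mapping cone of $W\to S^4$. By the above, $Sq^2$ is non-zero on its four-dimensional class. The $7$-cell meets the $6$-cell with degree $2$, so the integral Bockstein of this $Sq^2$ is also non-zero. That composite is the differential $d_3$ of the Atiyah--Hirzebruch spectral sequence \cite{ah}. Hence the generator of $\tilde K^0(S^4)$ does not extend over the mapping cone, and $\xi\ne0$.

The cofiber sequence $W\to S^6\xrightarrow{2}S^6$ shows that $\tilde K^0(W)=\Z/2$, generated by the pullback of the Bott class of $S^6$. This generator must be $\xi$. Smashing the sequence with a finite based complex $V$, we see that the kernel of
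$$\tilde K^0(V)\to\tilde K^0(V\wedge W),\qquad y\mapsto y\times\xi,$$
is $2\tilde K^0(V)$. The target is a mod $2$ complex $K$-group of $V$, and such groups are annihilated by $2$ \cite{at}. Thus $2\tilde K^0(W^{\wedge N})=0$ for every $N\ge1$, and multiplication by $\xi$ is injective on $\tilde K^0(W^{\wedge N})$. The Lemma follows by induction.
\end{proof}

\subsection{Existence of Equilibria}
Fix $N$, $M$ and a continuous $g$, and put $k=\dim X$. Regard $E=\Gamma^N\times[-2,2]^M$ as a subset of $X\times A^N$, and let $\partial E$ be its part over $\partial X$. Then $E/\partial E=W^{\wedge N}\wedge S^M$. The map
$$(E,\partial E)\to(\R^k,\R^k\setminus\{0\}),\qquad(x,a)\mapsto x,$$
pulls the $K$-theory generator back to a suspension of $\xi^{\times N}$. This class is non-zero by Lemma \ref{power}.

Suppose that \eqref{eq} has no solution. Then $x-\tau g(x,a)$, for $0\le\tau\le1$, is a homotopy of maps of pairs, and at $\tau=1$ it maps all of $E$ into $\R^k\setminus\{0\}$. The generator would then pull back to zero. This contradiction proves (3).

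Rounding an equilibrium gives a solution of $\Nash(r)$, and solutions can be checked in polynomial time because $\Gamma$ is a fixed semialgebraic set. So $\Nash(r)$ is a total search problem, and the last assertion of Theorem \ref{example} follows from Theorem \ref{main}(4). \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{adams} J. F. Adams, \emph{On the groups $J(X)$. IV}, Topology 5 (1966).

\bibitem{abb} J. Aisenberg, M. L. Bonet and S. Buss, \emph{2-D Tucker is PPA complete}, J. Comput. System Sci. 108 (2020).

\bibitem{at} S. Araki and H. Toda, \emph{Multiplicative structures in mod $q$ cohomology theories. I}, Osaka J. Math. 2 (1965).

\bibitem{ah} M. F. Atiyah and F. Hirzebruch, \emph{Vector bundles and homogeneous spaces}, Proc. Sympos. Pure Math. 3 (1961).

\bibitem{bbm} A. Basu, S. Basu and M. Mj, \emph{Nash equilibria via duality and homological selection}, arXiv:1111.0754.

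\bibitem{bceip} P. Beame, S. Cook, J. Edmonds, R. Impagliazzo and T. Pitassi, \emph{The relative complexity of NP search problems}, J. Comput. System Sci. 57 (1998).

\bibitem{br} P. Beame and S. Riis, \emph{More on the relative strength of counting principles}, in Proof Complexity and Feasible Arithmetics, DIMACS Ser. 39, 1998.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{bj} S. Buss and A. Johnson, \emph{Propositional proofs and reductions between NP search problems}, Ann. Pure Appl. Logic 163 (2012).

\bibitem{cd} X. Chen and X. Deng, \emph{On the complexity of 2D discrete fixed point problem}, Theoret. Comput. Sci. 410 (2009).

\bibitem{cdt} X. Chen, X. Deng and S.-H. Teng, \emph{Settling the complexity of computing two-player Nash equilibria}, J. ACM 56 (2009).

\bibitem{dgp} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou, \emph{The complexity of computing a Nash equilibrium}, SIAM J. Comput. 39 (2009).

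\bibitem{es} B. C. Eaves and H. Scarf, \emph{The solution of systems of piecewise linear equations}, Math. Oper. Res. 1 (1976).

\bibitem{fhsz} A. Filos-Ratsikas, A. Hollender, K. Sotiraki and M. Zampetakis, \emph{A topological characterization of modulo-$p$ arguments and implications for necklace splitting}, SODA 2021.

\bibitem{fgpr} N. Fleming, S. Grosser, T. Pitassi and R. Robere, \emph{Black-box PPP is not Turing-closed}, STOC 2024.

\bibitem{gh} P. W. Goldberg and A. Hollender, \emph{The Hairy Ball problem is PPAD-complete}, arXiv:1902.07657.

\bibitem{sep} M. G\"o\"os, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao, \emph{Separations in proof complexity and TFNP}, arXiv:2205.02168.

\bibitem{gksz} M. G\"o\"os, P. Kamath, K. Sotiraki and M. Zampetakis, \emph{On the complexity of modulo-$q$ arguments and the Chevalley--Warning theorem}, arXiv:1912.04467.

\bibitem{hol} A. Hollender, \emph{The classes PPA-$k$: existence from arguments modulo $k$}, arXiv:1912.03729.

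\bibitem{jpy} D. S. Johnson, C. H. Papadimitriou and M. Yannakakis, \emph{How easy is local search?}, J. Comput. System Sci. 37 (1988).

\bibitem{kp} D. S. Kahn and S. B. Priddy, \emph{Applications of the transfer to stable homotopy theory}, Bull. Amer. Math. Soc. 78 (1972).

\bibitem{kk} S. Klaus and M. Kreck, \emph{A quick proof of the rational Hurewicz theorem and a computation of the rational homotopy groups of spheres}, Math. Proc. Cambridge Philos. Soc. 136 (2004).

\bibitem{kppy} A. Kontogiannis, I. Panageas, V. Pollatos and J. Yan, \emph{Finding a positive index Nash equilibrium is PPADS-complete}, arXiv:2609.23879.

\bibitem{may} J. P. May, \emph{Simplicial Objects in Algebraic Topology}, Van Nostrand, 1967.

\bibitem{morioka} T. Morioka, \emph{Classification of search problems and their definability in bounded arithmetic}, Master's thesis, University of Toronto, 2001.

\bibitem{pap} C. H. Papadimitriou, \emph{On the complexity of the parity argument and other inefficient proofs of existence}, J. Comput. System Sci. 48 (1994).

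\bibitem{pvz} C. H. Papadimitriou, E.-V. Vlatakis-Gkaragkounis and M. Zampetakis, \emph{The computational complexity of multi-player concave games and Kakutani fixed points}, EC 2023.

\bibitem{ssst} T. Schick, R. S. Simon, S. Spie\.z and H. Toru\'nczyk, \emph{A parameterized version of the Borsuk--Ulam theorem}, arXiv:0709.1774.

\bibitem{shearer} J. B. Shearer, \emph{On a problem of Spencer}, Combinatorica 5 (1985).

\bibitem{sst} R. S. Simon, S. Spie\.z and H. Toru\'nczyk, \emph{Equilibrium existence and topology in some repeated games with incomplete information}, Trans. Amer. Math. Soc. 354 (2002).

\end{thebibliography}

\end{document}
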